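\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ring}{\texttt{Skip-Ring}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Price of Projection in Differentially-Private\\ Learning on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a token that circulates on a ring of $n$ nodes, each of which applies a projected noisy gradient step or, with probability $p$, is skipped as a straggler. The network differential privacy guarantee of Yakimenka \emph{et al.} charges a node order $a^2$ per update, where $a\le1$ is the ratio of the Lipschitz constant to the noise level. This is the same charge as if every message were public. We determine how far it can be improved. On every convex body, after a polynomial burn-in, the worst-case leakage per update is $\Theta\bigl(a^3+a^2/(n(1-p))\bigr)$. The constants depend only on the body, and they are absolute for Euclidean balls. The upper bound needs neither convex losses nor a secret schedule. The cubic term, which no number of nodes removes, is caused by the projection and is absent in unconstrained training. Finally, no improvement holds uniformly over all bodies: on narrow cones, and with linear losses, the known guarantee is asymptotically tight, including its leading constant.
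\end{abstract}

\section{Introduction}
In decentralized learning, a node sees only the messages that pass through it. Cyffers and Bellet~\cite{CB} formalized the resulting protection as network differential privacy (NDP). For summation on a ring of $n$ nodes, they obtained the privacy-utility trade-off of a trusted aggregator. For gradient descent they turned to random walks, since their tool, privacy amplification by iteration~\cite{FMTT}, uses the noise added \emph{after} an update, and on a fixed ring no such noise separates a node from its successor. Later work covers random walks on general graphs~\cite{CBU} and gossip algorithms~\cite{MF,KK}.

Yakimenka \emph{et al.}~\cite{Y} studied projected noisy gradient descent on a ring with a decreasing learning rate, where slow nodes are skipped after a timeout. Their guarantee for the fixed ring~\cite[Thm.~2]{Y} equals the one obtained by composing all updates of a node as if they were public. To our knowledge, neither a better upper bound nor a lower bound is available for this scheme. Analyses of cyclic gradient descent in which only the final model is released~\cite{AT,BSA,KR} do not give one, as they also rely on the steps that follow an update. Known examples in which hiding the iterates brings no privacy~\cite{Ann,CBP} use nonconvex losses.

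In this work, we find the worst-case leakage of the scheme up to constant factors. Let $a=k/\sigma\le1$ be the ratio of the Lipschitz constant to the noise level, and let $m=n(1-p)$ be the mean number of updates per round. Our contributions are the following.
\begin{itemize}
\item We show that on \emph{every} convex body, some convex losses leak $\Omega(a^3+a^2/m)$ per update (Theorem~\ref{thm:lower}). Hence, enlarging the ring beyond $m\approx\sigma/k$ gains at most a constant factor.
\item We prove a matching upper bound (Theorem~\ref{thm:upper}), which improves on~\cite[Thm.~2]{Y} by a factor of order $\min\{m,\sigma/k\}$. Thus, the fixed ring does amplify privacy against the immediate successor, even when no node is skipped. Without the projection, the improvement is of order $m$.
\item We construct bodies on which~\cite[Thm.~2]{Y} is asymptotically tight up to a factor arbitrarily close to $1$ (Theorem~\ref{thm:cone}). The dependence of our upper bound on the body is therefore unavoidable.
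\end{itemize}

The cubic term has a simple explanation. The successor of a node has not seen the token for about $m$ updates. When the learning rate is small, the noise of these \emph{earlier} updates accumulates and masks the last one. A projection, however, erases the accumulated noise in the normal direction. Gradients of relative size $a$ can hold the token on the boundary for a fraction of order $a$ of the time, and each such update leaks order $a^2$.

Using earlier noise to pay for a final displacement is the idea behind Wang's shift Harnack inequality~\cite{W14} and its discrete-time form by Altschuler and Chewi~\cite{AC}, which concern dynamics without projection. We make that coupling adapt to boundary contacts. The main difficulty is then to bound the probability of a contact just before a \emph{prescribed} update. The local-time estimates of Bubeck, Eldan, and Lehec~\cite[Lems.~2 and~9]{BEL} control averages over time, which is not enough here, since the losses may vary with the position on the ring. Lemmas~\ref{lem:walk} and~\ref{lem:drift} give the required bound at a fixed time, with no logarithmic loss and no regularity assumption on the boundary.

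\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $x_-=(-x)_+$. The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the Euclidean projection onto the domain $\W$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The R\'enyi divergence of order $\alpha$ is $D_\alpha$, so that $D_1$ is the Kullback--Leibler (KL) divergence. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Definitions and Assumptions}
\begin{assumption}\label{ass:W}
$\W\subset\R^d$ is compact and convex, has diameter $d_\W$, and contains a ball of radius $r>0$ centered at $x_\circ$.
\end{assumption}
We take $r$ maximal and put $\kappa=d_\W/r$. Let $K=1$ if $\W$ is a Euclidean ball, and $K=\kappa d$ otherwise. The constants $c_\W$ and $C_\W$, and those hidden in $\Theta_\W$, are positive and depend only on $d$ and $\kappa$. \emph{For Euclidean balls they are absolute.}

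\begin{assumption}\label{ass:f}
Each local loss $f_v$ satisfies $\|\nabla f_v\|\le k$ on $\W$, and $\nabla f_v$ is $\beta$-Lipschitz on $\W$.
\end{assumption}
We identify a dataset $\D$ with the losses $(f_v)_v$ that it induces, and write $\D\sim_u\D'$ if only the loss of node $u$ differs. As in~\cite{Y}, a dataset is \emph{admissible} if its losses are convex and satisfy Assumption~\ref{ass:f}.

\subsection{System Model}
There are $n\ge2$ honest-but-curious nodes, which take turns in a fixed cyclic order for $R$ rounds, i.e., for $h_{\max}=nR$ turns. At each turn, independently, the node misses the timeout with probability $p$ and updates the token with probability $q=1-p$. The outcomes of these trials form the \emph{schedule}.

We use the acknowledgment-based implementation described in~\cite{Y}: the last node to update offers the token to the following nodes until one of them responds. The token carries the update counter, which the learning rate requires. Thus, at each of its turns, a node sees the token, the counter, and the sender. The same triple is given to everyone at the end. The view $\mathcal O_v(\D)$ of node $v$ consists of the messages it receives and sends.

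\subsection{Network Differential Privacy}
\begin{definition}[NDP~\cite{CB}]
The protocol is $(\varepsilon,\delta)$-NDP if
$\Pr[\mathcal O_v(\D)\in\mathcal S]\le\ee^\varepsilon\Pr[\mathcal O_v(\D')\in\mathcal S]+\delta$
for all $u\ne v$, all $\D\sim_u\D'$, and all measurable $\mathcal S$.
\end{definition}
Let $\varepsilon^*(\delta)$ be the least $\varepsilon\ge0$ for which this holds over admissible datasets. Let $\KL^*$ be the supremum of $D_1(\mathcal O_v(\D)\|\mathcal O_v(\D'))$ over the same choices. A lower bound on $\KL^*$ applies to R\'enyi differential privacy of every order $\alpha\ge1$.

\section{Skipping Scheme}
The scheme \ring\ of~\cite{Y} aims to minimize $\frac1n\sum_vf_v$ over $\W$. It starts from a public $\tau_0\in\W$, and its $i$-th update uses the learning rate $\eta_i=\zeta/\sqrt i$ and gradient noise $\mathcal N(0,\sigma^2I_d)$. With $s=\zeta\sigma$ and $s_i=s/\sqrt i$, this update reads
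\begin{equation}\label{eq:update}
y_i=\tau_{i-1}+s_i\bigl(b_i(\tau_{i-1})+\xi_i\bigr),\qquad \tau_i=\Pi(y_i).
\end{equation}
Here, the $\xi_i$ are independent standard Gaussian vectors, independent of the schedule, and the \emph{drift} is $b_i=-\nabla f_v/\sigma$ for the node $v$ that performs the update. Define
\[
a=k/\sigma,\qquad m=nq,\qquad N=qR,\qquad H=nN.
\]
Then $\|b_i\|\le a$, and $N$ and $H$ are the expected numbers of updates of one node and of all nodes. We assume $a\le1$ and $m\ge1$ throughout.

In this notation,~\cite[Thm.~2]{Y} states that, for $\zeta\le2/\beta$,
\begin{equation}\label{eq:old}
\varepsilon^*(\delta+\delta')\le 2a^2\tilde h+2\sqrt{2a^2\tilde h\log(1/\delta)},\qquad
\tilde h=\Bigl\lceil N+\sqrt{3N\log(1/\delta')}\Bigr\rceil .
\end{equation}
The right-hand side is $(2+o(1))a^2N$ as $h_{\max}\to\infty$.

\section{Privacy Analysis}
Our results replace $a^2N$ by
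\[
\rho=\frac{a^2N}{\Lambda}=N\max\Bigl\{a^3,\frac{a^2}m\Bigr\},\qquad\text{where }\Lambda=\min\Bigl\{m,\frac1a\Bigr\}.
\]
The initial phase, in which the steps are not yet small, is accounted for by
\[
G=d\Bigl(1+\frac{s\beta}k+\frac sr+\frac{d_\W}s\Bigr),\qquad
\rho_0=a^2\Bigl(1+\frac{G^2\Lambda^3}m\Bigr)\le2G^2 .
\]
Neither $G$ nor $\rho_0$ depends on $h_{\max}$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:W} and~\ref{ass:f}, $\KL^*\le C(K\rho+q\rho_0)$. Moreover, for all $\delta,\delta'\in(0,1)$,
\[
\varepsilon^*(\delta+\delta')\le\bar\rho+2\sqrt{\bar\rho\log(1/\delta)},\qquad
\bar\rho=C\bigl(K\rho+\rho_0\log(\ee/\delta')\bigr).
\]
Both bounds remain valid for nonconvex losses and when the whole schedule is public.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The next theorem shows that no choice of the body allows a better rate.

\begin{theorem}\label{thm:lower}
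Let $\W$ satisfy Assumption~\ref{ass:W}, let $\beta\ge k/d_\W$, and let $H\ge C_\W G^2\Lambda^2$. Then $\KL^*\ge c_\W\rho$, and
\[
\varepsilon^*(\delta)\ge c_\W\rho-2\log(\Lambda/c_\W)\qquad\text{for all }\delta\le c_\W/\Lambda .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\W$ satisfy Assumption~\ref{ass:W} and let $\beta\ge k/d_\W$.
\begin{enumerate}
\item If $H\ge C_\W G^2\Lambda^4$ and $R\ge\Lambda$, then $\KL^*=\Theta_\W(\rho)$.
\item If $0<\delta\le c_\W/\Lambda$ and $\rho\ge C_\W G^2\log(1/\delta)$, then $\varepsilon^*(\delta)=\Theta_\W(\rho)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first case, $q\rho_0=qa^2+G^2a^2\Lambda^3/n\le2\rho$. In the second case, $H\ge N\ge\rho\Lambda^3$, so Theorem~\ref{thm:lower} applies. The terms $\log(\Lambda/c_\W)\le\log(1/\delta)$ and $\rho_0\log(2\ee/\delta)$ are then absorbed by $\rho$ once $C_\W$ is large enough.
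\end{IEEEproof}

\begin{remark}\label{rem:free}
For $\W=\R^d$, Theorem~\ref{thm:upper} holds with $\Lambda=m$, $K=1$, and $G=d(1+s\beta/k)$; see the end of Appendix~\ref{app:upper}. A single projection is post-processing. Nevertheless, for $m\ge1/a$, projecting at every step raises the long-run worst-case leakage by a factor of order at least $am$, however large the body is.
\end{remark}

\begin{remark}
The lower bounds use the fact that a node can tell when its predecessor has updated. This is automatic for $p=0$. They need not hold for $p>0$ in an implementation that conceals who was skipped, whereas Theorem~\ref{thm:upper} still does.
\end{remark}

The bound~\eqref{eq:old} does not depend on $\W$. Among bounds with this property, it is asymptotically optimal.

\begin{theorem}\label{thm:cone}
For all $a\in(0,1]$, $s>0$, and $\gamma_0>0$, there is a truncated circular cone $\W$ with apex $\tau_0$ such that, for all $n$ and $p$ and all $\delta\le1/4$,
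\[
\liminf_{h_{\max}\to\infty}\frac{\varepsilon^*(\delta)}{2a^2N}\ge1-\gamma_0 .
\]
This holds already for linear losses.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Noise Versus Privacy and Average Latency}
For a fixed timeout, the average latency is proportional to $h_{\max}$~\cite[Lem.~1]{Y}, and hence to $N$. Fix $\W$, $s$, and a target leakage $\rho$. Within the range of Corollary~\ref{cor}, the noise level that is necessary and sufficient is
\[
\sigma=\Theta_\W\Bigl(k\max\bigl\{(N/\rho)^{1/3},\,(N/(m\rho))^{1/2}\bigr\}\Bigr),
\]
whereas~\eqref{eq:old} asks for order $k(N/\rho)^{1/2}$. Error bounds for stochastic gradient descent depend on the noise through $\sigma/\sqrt H$, which is therefore of order
\[
\frac{k}{\sqrt{n\rho}}\max\bigl\{(\rho/N)^{1/6},\,m^{-1/2}\bigr\}.
\]
Under~\eqref{eq:old}, the maximum is replaced by $1$, so longer training appears not to reduce this term. In fact it does, with exponent exactly $1/6$, until $N$ is of order $\rho m^3$. For constant $p$, the term is then of order $k/(n\sqrt\rho)$, as with a trusted aggregator. This calculation concerns the noise term only, and not the error caused by the cyclic order.

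\section{Conclusion and Future Work}
We have shown that the worst-case leakage per update of \ring\ is $\Theta_\W(a^3+a^2/m)$, that the cubic term is the cost of projecting, and that the previous guarantee cannot be improved uniformly over the domain. We have not optimized the constants or the burn-in. It remains open to find the exact dependence on the body when it is not a ball, and to match the bounds on $\varepsilon^*(\delta)$ for small $\rho$, where we have a tight result only for $\KL^*$.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Notation}
For $x\in\W$, let $\dep(x)$ be the distance from $x$ to $\partial\W$. Let $\nu_i=y_i-\tau_i$ be the vector removed by the $i$-th projection. The $\sigma$-field $\F_i$ is generated by the schedule and $\xi_1,\dots,\xi_i$. With $\max\emptyset=0$, define
\[
Z_t=\max\{1/l: l\in[t],\ \dep(\tau_{t-l})\le2s_t\}.
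\]
This is the reciprocal of the time since the token was last near the boundary.

\subsection{Results From~\cite{FMTT,vEH,Mir}}
Let $P$ be the transition kernel of the driftless walk $X_i=\Pi(X_{i-1}+\xi_i)$. Amplification by iteration~\cite[Thm.~22]{FMTT} gives $D_2(P^T(x,\cdot)\|P^T(y,\cdot))\le\|x-y\|^2/T$. By the Cauchy--Schwarz inequality, for bounded $f\ge0$,
\begin{equation}\label{eq:harnack}
(P^Tf(x))^2\le\ee^{\|x-y\|^2/T}\,P^T(f^2)(y),
\end{equation}
which is a discrete form of Wang's Harnack inequality~\cite{W97}. By~\cite[Eq.~(10)]{vEH}, for $\alpha>1$ and $0\le(\alpha-1)x<1$,
\begin{equation}\label{eq:gauss}
D_\alpha\bigl(\mathcal N(z,(1+x)I_d)\,\|\,\mathcal N(0,I_d)\bigr)
=\frac{\alpha\|z\|^2}{2(1-(\alpha-1)x)}-\frac d2\Bigl(\frac{\log(1-(\alpha-1)x)}{\alpha-1}+\log(1+x)\Bigr).
\end{equation}
Finally, uniform bounds on the R\'enyi divergences between corresponding transitions of two processes add up to a bound on the divergence between their paths~\cite[Prop.~1]{Mir}.

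\subsection{Boundary Contacts at a Fixed Time}
\begin{lemma}\label{lem:walk}
Let $1\le T\le(r/d)^2$ be an integer. From any $X_0\in\W$, the driftless walk satisfies
\[
\E\max\{1/l:l\in[T],\ \dep(X_{T-l})\le2\}\le CK/\sqrt T .
\]
\end{lemma}
\begin{IEEEproof}
In this proof, $\nu_i=X_{i-1}+\xi_i-X_i$. Let $\varphi(x)=\E[\|\nu_1\|\mid X_0=x]\le\sqrt d$ and $M(T)=\sup_{x\in\W}P^T\varphi(x)$. The sequence $M$ is nonincreasing, and $\E\|\nu_{i+1}\|\le M(i)$. We first prove that
\begin{equation}\label{eq:M}
M(T)\le CK/\sqrt T\qquad\text{for }1\le T\le(r/d)^2 .
\end{equation}

\emph{General bodies.} Start the walk at $x$, and let $T'=\lceil T/d\rceil$. Since $T'd\le T+d\le d_\W^2$, we have $\lambda=\sqrt{T'd}/d_\W\le1$. The ball of radius $\lambda r$ around $z=x+\lambda(x_\circ-x)$ lies in $\W$. As $\nu_i$ is an outer normal vector at $X_i$, it follows that $\ip{\nu_i}{X_i-z}\ge\lambda r\|\nu_i\|$. Hence,
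\[
\|X_{i-1}+\xi_i-z\|^2\ge\|X_i-z\|^2+2\lambda r\|\nu_i\|.
\]
Taking expectations and summing, as in~\cite[Lem.~2]{BEL}, gives $2\lambda r\sum_{i\le T'}\E\|\nu_i\|\le\lambda^2d_\W^2+T'd$. Therefore,
\begin{equation}\label{eq:avg}
\frac1{T'}\sum_{i=0}^{T'-1}P^i\varphi\le\kappa\sqrt{d/T'}\le\frac{\kappa d}{\sqrt T}\qquad\text{everywhere on }\W .
\end{equation}
For $i<T'$, we have $\E\|X_i-x\|^2\le id\le T$, so $\|X_i-x\|^2\le2T$ with probability at least $1/2$. On this event, apply~\eqref{eq:harnack} with $y=X_i$ and $f=P^T\varphi\le M(T)$. Taking expectations,
\[
(P^{2T}\varphi(x))^2\le2\ee^2M(T)\,P^{2T+i}\varphi(x).
\]
Averaging over $i$ and using~\eqref{eq:avg} yields $M(2T)^2\le2\ee^2\kappa d\,M(T)/\sqrt T$. Thus, $\tilde M(T)=\sqrt TM(T)/(\kappa d)$ satisfies $\tilde M(2T)^2\le4\ee^2\tilde M(T)$ and $\tilde M(1)\le1$. By induction, $\tilde M\le4\ee^2$ at all powers of two in the range. Monotonicity of $M$ gives~\eqref{eq:M}.

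\emph{Balls.} Take $x_\circ=0$. Since $\|x+\xi_1\|$ is stochastically increasing in $\|x\|$, each $P^i\varphi$ is radial and nondecreasing in the radius. For the walk started on the boundary, we thus have $\E\|\nu_{i+1}\|=M(i)$. From $\|X_{i-1}+\xi_i\|^2\ge\|X_i\|^2+2r\|\nu_i\|$, we get
\[
2rTM(T)\le r^2-\E\|X_T\|^2+Td\le2r\,\E\dep(X_T)+Td .
\]
If $e$ is a unit vector with $X_{i-1}=\|X_{i-1}\|e$, then $\dep(X_i)\le(\dep(X_{i-1})-\ip e{\xi_i})_+$. Hence, $\E\dep(X_T)^2\le T$, and $M(T)\le1/\sqrt T+d/(2r)\le2/\sqrt T$.

\emph{From~\eqref{eq:M} to contacts.} For $l\le T/2$, let $\mathcal B_l$ be the event that $\dep(X_i)\le2$ for some $T-l\le i<T$. At the first such $i$, a supporting hyperplane provides a unit vector $e$ with $\ip e{x-X_i}\le2$ for all $x\in\W$. Consequently,
\[
\sum_{j=i+1}^{i+l}\|\nu_j\|\ge\Bigl(\sum_{j=i+1}^{i+l}\ip e{\xi_j}-2\Bigr)_+ ,
\]
and the right-hand side has conditional expectation at least $c\sqrt l$. It follows that $c\sqrt l\Pr[\mathcal B_l]\le2lM(T-l)$, so $\Pr[\mathcal B_l]\le CK\sqrt{l/T}$. The maximum in the lemma is at most $4/T+\sum_l(2/l)\mathbf 1_{\mathcal B_l}$, where $l$ ranges over the powers of two up to $T/2$. Taking expectations completes the proof.
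\end{IEEEproof}

Next, we restore the drift and the decreasing learning rate. A single change of measure would lose too much, so we perform one at each dyadic scale.

\begin{lemma}\label{lem:drift}
Let $L\ge1$ be an integer, and suppose that $\|b_i\|\le1/L$ for all $i$. Then, for $t\ge8G^2L^3$,
\[
\E[Z_t\mid\F_{t-L^2}]\le CK/L .
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\F_{t-L^2}$ throughout. For a power of two $T\le L^2$, let $\mathbb P_T$ be the law under which the updates $i\le t-T$ follow~\eqref{eq:update} and the later ones follow $\tau_i=\Pi(\tau_{i-1}+s_t\xi_i)$. Let $A_T$ be the mean of $Z_t$ under $\mathbb P_T$. We must bound $A_1$.

Let $g_T$ be the conditional mean of $Z_t$ under $\mathbb P_T$ given the path up to time $t-T$. Since $r/s_t\ge dL$, Lemma~\ref{lem:walk} applies to $\W/s_t$. Contacts before time $t-T$ contribute at most $1/T$. Hence, $0\le g_T\le B_T:=C_1K/\sqrt T$ for an absolute constant $C_1$.

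Suppose that $2T\le L^2$, and put $\theta=\sqrt T/L$ and $\alpha=1/\theta\in(1,L]$. Then $A_T$ and $A_{2T}$ are the means of $g_T$ under $\mathbb P_T$ and $\mathbb P_{2T}$, respectively. These laws differ in $T$ transitions. In each of them, the variance ratio is $t/i=1+x$ with $0\le x\le L^2/(t-L^2)\le1/(7dL)$. We use~\eqref{eq:gauss}, together with $\log(1+x)\ge x-x^2/2$ and $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$. Each transition contributes at most
\[
\frac{2\alpha}{3L^2}+\frac{\alpha dx^2}2\le\frac\alpha{L^2},
\]
so $D_\alpha(\mathbb P_T\|\mathbb P_{2T})\le\alpha T/L^2=\theta$. H\"older's inequality now gives
\[
A_T\le\ee^{\theta}\bigl(\E_{\mathbb P_{2T}}g_T^{1/(1-\theta)}\bigr)^{1-\theta}\le\ee^\theta B_T^\theta A_{2T}^{1-\theta}.
\]
In terms of $\tilde A_T=\max\{1,LA_T/(C_1K)\}$, this implies $\tilde A_T\le(\ee/\theta)^\theta\tilde A_{2T}$. At the largest power of two $T\le L^2$, the bound $A_T\le B_T$ gives $\tilde A_T\le\sqrt2$. The values of $\theta$ form a geometric sequence in $(0,1)$ with ratio $\sqrt2$, so $\sum\theta\log(\ee/\theta)\le C$. Therefore, $\tilde A_1\le C$.
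\end{IEEEproof}

\subsection{Main Part of the Proof of Theorem~\ref{thm:upper}}
Fix $u\ne v$ and $\D\sim_u\D'$. Let $b$ and $b'$ be the drifts of $u$ under $\D$ and $\D'$, and set $L=\lfloor\Lambda\rfloor$ and $H_0=\lceil8G^2L^3\rceil$. Cut the run just before each turn of $v$. This produces \emph{laps} $0,\dots,R$, of which laps $1,\dots,R-1$ contain one turn of every node.

Let $\tau$ be the run on $\D$ with noise $\xi_i$. Let $\tau'$ be the run on $\D'$ with the same schedule and with noise $\xi_i+\psi_i$, where $\psi_i$ is bounded and $\F_{i-1}$-measurable. We will choose the shifts $\psi_i$ so that they vanish at the updates of $v$ and so that $\tau'=\tau$ at the end of every lap. Then $v$ has the same view in both runs. Call $\frac12\sum_i\|\psi_i\|^2$, summed over a lap, the \emph{cost} of that lap.

If $u$ does not update in a lap, no shift is needed. If $u$ performs update $t$, the \emph{direct rule} $\psi_t=(b-b')(\tau_{t-1})$ costs at most $2a^2$. The following rule is cheaper on average.

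\begin{lemma}\label{lem:couple}
Fix the schedule. Consider a lap in which the nodes other than $v$ perform $w$ updates, and $u$ performs update $t\ge H_0$. If the runs agree at the start of the lap, they can be made to agree at its end with a cost $\mathcal E$ satisfying
\[
\mathcal E\le Ca^2,\qquad \E[\mathcal E\mid\F_{t-H_0}]\le Ca^2\Bigl(\frac KL+\frac1w\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Write $\Delta_i=\tau_i'-\tau_i$ and $\ell=\min\{L,\lfloor w/2\rfloor\}$, so that $1/(\ell+1)\le1/L+2/w$. All drifts are $(\beta/\sigma)$-Lipschitz. The condition $t\ge H_0$ implies
\begin{equation}\label{eq:small}
s_t\beta/\sigma\le a/(dL^{3/2}),\qquad s_t/2\le s_i\le2s_t\quad\text{for }|i-t|\le L .
\end{equation}
Shifts that are not specified below are zero.

\emph{Case 1: at least $\ell$ of the $w$ updates precede that of $u$.} We build up the displacement $g=s_t(b-b')(\tau_{t-\ell-1})$ in advance. Note that $\|g\|\le2as_t$. For $t-\ell\le i\le t$, put
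\[
\Gamma_i=\frac{g-\Delta_{i-1}}{t-i+1}.
\]
For $t-\ell\le i<t$, choose $\psi_i=\Gamma_i/s_i+b_i(\tau_{i-1})-b_i(\tau'_{i-1})$. Then $y_i'-y_i=\Delta_{i-1}+\Gamma_i$ is a convex combination of $\Delta_{i-1}$ and $g$. By induction, $\|\Delta_i\|\le\|y_i'-y_i\|\le\|g\|$. At time $t$, choose
\[
\psi_t=\Gamma_t/s_t+\omega+b'(\tau_{t-1})-b'(\tau'_{t-1}),\qquad \omega=(b-b')(\tau_{t-1})-g/s_t .
\]
This gives $y_t'=y_t$, and the runs agree from then on.

Let $i^*$ be the last $i\in\{t-\ell,\dots,t-1\}$ with $\dep(\tau_i)\le2s_t$, or $t-\ell-1$ if there is none. Put $S=t-i^*$, so that $1/S\le Z_t+1/(\ell+1)$. For $i^*<i<t$, both $y_i$ and $y_i'$ lie in $\W$, which implies $\Gamma_{i+1}=\Gamma_i$. Since $\|\Gamma_i\|\le2\|g\|/(t-i+1)$ for all $i$,
\[
\sum_i\|\Gamma_i\|^2\le4\|g\|^2\Bigl(\frac S{S^2}+\sum_{l>S}\frac1{l^2}\Bigr)\le\frac{8\|g\|^2}S .
\]
By~\eqref{eq:small}, each difference of a drift at $\tau_{i-1}$ and $\tau'_{i-1}$ has norm at most $2a/L$. Hence,
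\[
\mathcal E\le Ca^2(1/S+1/L)+C\|\omega\|^2 .
\]
The first claim follows from $\|\omega\|\le4a$. We also have
\[
\|\omega\|\le\frac{2\beta}\sigma\|\tau_{t-1}-\tau_{t-\ell-1}\|\le\frac{4s_t\beta}\sigma\sum_{i=t-\ell}^{t-1}(1+\|\xi_i\|),
\]
so $\E[\|\omega\|^2\mid\F_{t-H_0}]\le Ca^2/L$ by~\eqref{eq:small}. Since $a\le1/L$, Lemma~\ref{lem:drift} bounds the conditional mean of $Z_t$, and the second claim follows.

\emph{Case 2: otherwise.} Then $\ell\ge1$, and at least $\ell$ updates of the lap follow that of $u$. As in~\cite{FMTT}, we remove the displacement afterwards. Take $\psi_t=0$ and, for $t<i\le t+\ell$,
\[
\psi_i=-\frac{\Delta_{i-1}}{(t+\ell-i+1)s_i}+b_i(\tau_{i-1})-b_i(\tau'_{i-1}).
\]
By induction, $\|\Delta_i\|\le2as_t(t+\ell-i)/\ell$ for $t\le i\le t+\ell$. Thus, $\Delta_{t+\ell}=0$ and $\|\psi_i\|\le4a/\ell+2a/L$, so $\mathcal E\le Ca^2/\ell$.
\end{IEEEproof}

Let $J=2+\lceil2H_0/m\rceil$, so that $a^2J\le C\rho_0$. We use Lemma~\ref{lem:couple} in lap $j$ if $J\le j\le R-1$ and laps $j-J+1,\dots,j-1$ contain at least $H_0$ updates. Otherwise, we use the direct rule. Let $\mathcal E_j\le C_2a^2$ be the cost of lap $j$, where $C_2$ is absolute. Let $\mathcal G_j$ be generated by the schedule and the noise of laps $0,\dots,j$, and be trivial for $j<0$.

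Consider $J\le j\le R-1$. By the Chernoff bound, the preceding $J-1$ laps contain fewer than $H_0$ updates with probability at most $\ee^{-H_0/4}\le1/L$. Independently, $u$ updates in lap $j$ with probability $q$. In that case $w-1$ is binomial with parameters $n-2$ and $q$, so $\E[1/w]\le1/((n-1)q)\le2/L$. These parts of the schedule are independent of $\mathcal G_{j-J}$. Conditioning first on the whole schedule and applying Lemma~\ref{lem:couple}, we obtain
\[
\E[\mathcal E_j\mid\mathcal G_{j-J}]\le Cqa^2K/L .
\]
For the remaining laps, of which there are at most $J+1$, this conditional mean is at most $2qa^2$. These deterministic bounds sum to some $B\le C(K\rho+q\rho_0)$.

Let $\mathcal E_{\rm tot}=\sum_j\mathcal E_j$ and $\lambda=1/(C_2a^2J)$. Split the laps into residue classes modulo $J$. Within each class, condition successively and use $\ee^x\le1+2x$ on $[0,1]$ with $x=\lambda J\mathcal E_j$. H\"older's inequality over the $J$ classes then gives $\E\,\ee^{\lambda\mathcal E_{\rm tot}}\le\ee^{2\lambda B}$. Hence, with probability at least $1-\delta'$,
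\[
\mathcal E_{\rm tot}\le2B+C_2a^2J\log(1/\delta')\le\bar\rho .
\]

Finally, put $Y=\sum_i\ip{\psi_i}{\xi_i}$, and let $\mathbb Q$ have density $\ee^{-Y-\mathcal E_{\rm tot}}$ with respect to the underlying law $\mathbb P$. Under $\mathbb Q$, the schedule keeps its law, and given the schedule, the vectors $\xi_i+\psi_i$ are independent standard Gaussians. The common view of $v$, together with the schedule, therefore has the law induced by $\D$ under $\mathbb P$ and the law induced by $\D'$ under $\mathbb Q$. By data processing, the KL divergence between the views is at most $\E[Y+\mathcal E_{\rm tot}]\le B$.

Moreover, $\E\exp(\lambda'Y-\lambda'^2\mathcal E_{\rm tot})=1$ for every $\lambda'>0$. Choosing $\lambda'=\sqrt{\log(1/\delta)/\bar\rho}$ shows that
\[
\mathbb P\bigl[Y>2\sqrt{\bar\rho\log(1/\delta)},\ \mathcal E_{\rm tot}\le\bar\rho\bigr]\le\delta .
\]
Thus, $\log(\mathrm d\mathbb P/\mathrm d\mathbb Q)\le\bar\rho+2\sqrt{\bar\rho\log(1/\delta)}$ outside an event of $\mathbb P$-probability at most $\delta+\delta'$. This proves Theorem~\ref{thm:upper}.

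The restriction $L\le1/a$ and the geometry of $\W$ entered only through the bound on $Z_t$. For $\W=\R^d$ we have $Z_t=0$ and can take $L=\lfloor m\rfloor$, which proves the first statement of Remark~\ref{rem:free}.

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:cone}}\label{app:lower}
\subsection{Results From~\cite{Ehr,BLM,vEH}}
Let $\xi$ be a standard Gaussian vector. We use the following facts.
\begin{itemize}
\item Ehrhard's inequality~\cite{Ehr}, applied to translates: for a convex body $\mathcal A$, the function $x\mapsto\Phi^{-1}(\Pr[x+\xi\in\mathcal A])$ is concave.
\item Gaussian isoperimetry~\cite{BLM}: if $\Pr[\xi\in\mathcal A]\ge\Phi(z)$, then $\Pr[\operatorname{dist}(\xi,\mathcal A)>g]\le\bar\Phi(z+g)$ for $g\ge0$.
\item The Gaussian Poincar\'e inequality~\cite{BLM}: an $l$-Lipschitz function of $\xi$ has variance at most $l^2$.
\item $D_\alpha$ is nondecreasing in $\alpha$, satisfies data processing, and is jointly lower semicontinuous under weak convergence for $\alpha>0$~\cite[Thms.~3, 9, and~19]{vEH}.
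\end{itemize}

\subsection{From Single Updates to the Whole View}
In all our examples, every node has the same loss under $\D$, and $v$ is the successor of $u$. Under $\D$, we may then define $\tau_i$ for all $i\ge0$, independently of the schedule.

Let $U$ be the number of updates of $u$. Suppose that the $j$-th of them is update $t$, and that $\tau_{t-w}$ is the last token known to $v$ before it. Let $P_j$ and $Q_j$ be the laws of $\tau_t$ under $\D$ and $\D'$, given the schedule and $\tau_{t-w}$. They are mutually absolutely continuous, and they depend only on $(t,w,\tau_{t-w})$, which $v$ knows. Under the same conditioning, $\tau_{t-1}$ has the same law for both datasets.

Given the schedule, all other tokens seen by $v$ have the same transition laws under $\D$ and $\D'$. The likelihood ratio is therefore $\mathcal L=\prod_{j\le U}\mathrm dQ_j/\mathrm dP_j$. Since $\mathcal L$ is a function of the view, it is also the likelihood ratio of the view alone. For $0<\lambda<1$, let
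\[
A_\lambda(P,Q)=\int(\mathrm dP)^{1-\lambda}(\mathrm dQ)^\lambda=\ee^{-\lambda D_{1-\lambda}(P\|Q)} .
\]
In particular, $1-A_{1/2}=\frac12\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. The next lemma is a version of the classical Hellinger process argument~\cite{JS}. All probabilities below refer to $\D$ unless stated otherwise.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item If $-\sum_{j\le U}\log A_\lambda(P_j,Q_j)\ge B$ with probability at least $3\gamma$, then $\varepsilon^*(\delta)\ge(B-\log(1/\gamma))/\lambda-\log2$ for $\delta\le\gamma$.
\item Let $\omega,\theta\in(0,1]$. Suppose that $1-A_{1/2}(P_j,Q_j)\ge\omega\pi_j$ for random variables $\pi_j\in[0,1]$ with $\E\sum_{j\le U}\pi_j\ge\theta N$. Then $\KL^*\ge2\omega\theta N$, and $\varepsilon^*(\delta)\ge\omega\theta N-2\log(60/\theta)$ for $\delta\le\theta/24$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By successive conditioning, $\mathcal L^\lambda/\prod_jA_\lambda(P_j,Q_j)$ has mean $1$. By Markov's inequality, the event $\{\mathcal L^\lambda\le\ee^{-B}/\gamma\}$ thus has some probability $x\ge2\gamma$. Its probability under $\D'$ is at most $(\ee^{-B}/\gamma)^{1/\lambda}x$. Since $x-\delta\ge x/2$, the first part follows.

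The bound on $\KL^*$ follows from the chain rule and $D_1\ge D_{1/2}\ge2(1-A_{1/2})$. The bound on $\varepsilon^*$ is trivial if $\theta N<8$, so assume otherwise. Put $V=\sum_j\pi_j\le U$. As $U$ is binomial with mean $N$, we have $\E[U\mathbf 1_{U>2N}]\le2\operatorname{Var}(U)/N\le2$. Hence,
\[
\theta N\le\theta N/2+2N\Pr[V\ge\theta N/2]+2,
\]
and $\Pr[V\ge\theta N/2]\ge\theta/8$. Apply the first part with $\lambda=1/2$, $B=\omega\theta N/2$, and $\gamma=\theta/24$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower} When $\Lambda=1/a$}
Fix a unit vector $e$. Under $\D$, every node has the loss $f(\tau)=-\frac k2\ip e\tau$, with drift $b=ae/2$. Under $\D'$, a node $u$ to be chosen has the loss
\[
f(\tau)+\frac k{4d_\W}\|\tau-x_\circ\|^2 .
\]
Both datasets are admissible. The observer only checks whether the output of $u$ lies on $\partial\W$.

Let $T=\lfloor H/4\rfloor$, and consider updates $T<t\le2T$. For $C_\W$ large enough, we have $T\ge H/5$, $r/s_t\ge30d$, and $as\sqrt T\ge8d_\W$. For $x\in\W$, define
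\[
F_t(x)=\Phi^{-1}\bigl(\Pr[x+s_t(b+\xi)\in\W]\bigr).
\]
Then $F_t$ is concave, and $\Pr[\tau_t\in\partial\W\mid\tau_{t-1}=x]=\bar\Phi(F_t(x))$.

\emph{Step 1: a lower bound on $F_t$.} The body contains a ball of radius $s_t/\kappa$ whose center is within distance $s_t$ of $x$. Hence, $F_t\ge-z_\W$ for some $z_\W\ge0$ that depends only on $d$ and $\kappa$.

For a ball, we can take $z_\W=2$. By concavity, it suffices to check this at a boundary point $x$. If $e_x$ is the outer unit normal at $x$, then $x+s_t(b+\xi)\in\W$ whenever $\ip{e_x}\xi\le-3/2$ and $s_t\|b+\xi\|^2\le2r$. The first event has probability above $0.06$, and by Markov's inequality the second fails with probability below $0.03$. Since $0.03>\Phi(-2)$, the claim follows.

The normal hazard rate is increasing. Letting $\mu\in(0,1)$ be its value at $-z_\W$, we obtain
\begin{equation}\label{eq:hazard}
\bar\Phi(F_t(x)+g)\le\ee^{-\mu g}\,\bar\Phi(F_t(x))\qquad\text{for }x\in\W,\ g\ge0 .
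\end{equation}

\emph{Step 2: contacts are frequent.} Isoperimetry and~\eqref{eq:hazard}, integrated over $g$, give $\E\|\nu_t\|\le s_t\Pr[\tau_t\in\partial\W]/\mu$. On the other hand, the projections must cancel the drift. Summing~\eqref{eq:update} in the direction $e$ gives
\[
\sum_{t=T+1}^{2T}\E\|\nu_t\|\ge\frac a2\sum_{t=T+1}^{2T}s_t-d_\W\ge\frac{as\sqrt T}5 .
\]
Therefore, $\sum_t\Pr[\tau_t\in\partial\W]\ge\mu aT/5$. The schedule contains at least $2T$ updates with probability at least $1/2$, independently of $(\tau_i)$. By the pigeonhole principle, some node $u$ produces, in expectation, at least $\mu aN/50$ boundary tokens with $T<t\le2T$. Fix this $u$.

\emph{Step 3: contacts are informative.} Under $\D'$, an update of $u$ from $x$ ends on the boundary with probability $\bar\Phi(F_t(x'))$, where $x'=(1-\lambda)x+\lambda x_\circ$ and $\lambda=s_ta/(2d_\W)$. Let $z=r/(2s_t)$. Since $\Pr[\|\xi\|\le\sqrt{2d}]\ge1/2$, isoperimetry gives $F_t(x_\circ)\ge r/s_t-1/2-\sqrt{2d}\ge z$. By concavity,
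\[
F_t(x')\ge F_t(x)+\lambda(z-F_t(x)).
\]
If $F_t(x)\le z/2$, the increase is at least $\lambda z/2=a/(8\kappa)$. Otherwise, $F_t(x')\ge z/2$, and $\bar\Phi(F_t(x'))\le8/z^2\le\iota:=32G^2/T$.

For an update of $u$ with $T<t\le2T$, let $\pi=P_j(\partial\W)$ and $\pi'=Q_j(\partial\W)$. Using~\eqref{eq:hazard} and averaging over $\tau_{t-1}$, we get
\[
\pi'\le(1-\chi)\pi+\iota,\qquad \chi=\mu a/(16\kappa).
\]
As $H\ge C_\W G^2/a^2$, we may assume that $\iota\le\chi\mu a/200$. If $\pi\ge\mu a/100$, it follows that $\pi-\pi'\ge\chi\pi/2$, and by data processing,
\[
1-A_{1/2}(P_j,Q_j)\ge\tfrac12\bigl(\sqrt\pi-\sqrt{\pi'}\bigr)^2\ge\frac{(\pi-\pi')^2}{8\pi}\ge\frac{\chi^2\pi}{32}.
\]
Set $\pi_j=\pi$ for these updates and $\pi_j=0$ for all others. By Step~2, $\E\sum_j\pi_j\ge\mu aN/50-\mu aN/100$. Lemma~\ref{lem:test} applies with $\theta=\mu a/100$ and $\omega=\chi^2/32$. Since $\omega\theta N=c\mu^3a^3N/\kappa^2$, the theorem follows in this case.

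\subsection{Proof of Theorem~\ref{thm:lower} When $\Lambda=m$}
Under $\D$, all losses are zero. Under $\D'$, an arbitrary node $u$ has the loss $-k\ip e\tau$. Call an update of $u$ \emph{good} if $t>H/4$ and $w\le5m$, which depends only on the schedule. For $C_\W$ large enough, $R\ge40$, so good updates satisfy $t\ge2w$.

Each of the last $\lfloor R/2\rfloor$ rounds is preceded by at least $H/4$ updates with probability at least $3/4$, by the Chernoff bound. By Markov's inequality, $w\le5m$ with probability at least $3/4$. Both events are independent of whether $u$ updates in that round. The expected number of good updates is thus at least $q\lfloor R/2\rfloor/2\ge N/6$.

Consider a good update, and let $\pi=P_j(\{x:\dep(x)>s_t\})$. Under a common choice of the noise, the output of $u$ is $\Pi(y_t)$ for $\D$ and $\Pi(y_t+s_tae)$ for $\D'$. The projection is monotone and nonexpansive, so the difference of their $e$-components lies in $[0,s_ta]$. It equals $s_ta$ when $\dep(\tau_t)>s_t$. Hence, the means of $\ip e\cdot$ under $Q_j$ and $P_j$ differ by some $\Delta\in[\pi s_ta,s_ta]$.

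Both outputs are Lipschitz functions of the last $w$ noise vectors, with squared constant at most $\sum_{i=t-w+1}^ts_i^2\le2ws_t^2$. By the Poincar\'e inequality, $\ip e\cdot$ has variance at most $2ws_t^2$ under each law. Center this function at its $P_j$-mean, factor $\mathrm dQ_j-\mathrm dP_j$ as a difference of squares, and apply the Cauchy--Schwarz inequality. This gives
\[
\Delta^2\le4\bigl(1-A_{1/2}(P_j,Q_j)\bigr)(4ws_t^2+\Delta^2),\qquad\text{so}\qquad
1-A_{1/2}(P_j,Q_j)\ge\frac{a^2\pi^2}{100m}.
\]
The drifts vanish under $\D$, so Lemma~\ref{lem:drift} applies with any $L$. Choose $L$ to be a sufficiently large absolute multiple of $\lceil K\rceil$, and $C_\W\ge32L^3$. Then $\Pr[\dep(\tau_t)\le s_t]\le\E Z_{t+1}\le1/10$. Given the schedule, we thus have $\E\pi^2\ge0.81$. Set $\pi_j=\pi^2$ for good updates and $\pi_j=0$ otherwise. Lemma~\ref{lem:test} with $\theta=1/8$ and $\omega=a^2/(100m)$ completes the proof of Theorem~\ref{thm:lower}.

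\subsection{Proof of Theorem~\ref{thm:cone}}
We choose $\lambda\in(0,1/2]$, $\gamma\in(0,1)$, the dimension $d$, and an opening $\theta\le\gamma/2$, in this order. Let $\tau_0=0$ and
\[
\W=\{(x,z)\in\R\times\R^{d-1}:\|z\|\le\theta x,\ x\le1\}.
\]
Let $a'=a\sqrt{1-\gamma^2}$, and let $e\in\R^{d-1}$ be a unit vector. Under $\D$, every node has the constant drift $b=(-\gamma a,a'e)$. Under $\D'$, node $u$ has the drift $(-\gamma a,-a'e)$. These drifts come from admissible linear losses. Write $\tau_i=(x_i,z_i)$ and $y_i=(\tilde x_i,\tilde z_i)$. We show that the direction of $z_i$ nearly reveals the transversal part of the $i$-th noisy gradient, up to its length.

\emph{Step 1: the token stays where the cone is thin.} On $\W$, we have $\ip b\tau\le-\gamma ax/2$ and $\|\tau\|^2\le2$. Since $0\in\W$,
\[
\E\|\tau_i\|^2\le\E\|\tau_{i-1}\|^2-\gamma as_i\,\E x_{i-1}+s_i^2(d+1).
\]
Dividing by $s_i^2=s^2/i$ and summing by parts gives, for all $T$,
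\begin{equation}\label{eq:thin}
\sum_{i\le T}\frac{\E x_{i-1}}{s_i}\le B_0T,\qquad B_0=\frac{2/s^2+d+1}{\gamma a}.
\end{equation}
As $B_0$ does not depend on $\theta$, we may set $\theta=\min\{\gamma/2,\sqrt\gamma/B_0\}$.

\emph{Step 2: the token is rarely sent to the apex.} Increasing $x$ up to $1$ keeps a point in $\W$, so $x_i\ge\min\{(\tilde x_i)_+,1\}$. Therefore, $(\tilde x_i)_-\le x_i-\tilde x_i+(\tilde x_i-1)_+$. Summation by parts gives
\[
\sum_{i\le T}\frac{\E[x_i-\tilde x_i]}{s_i}=\gamma aT+\sum_{i\le T}\frac{\E[x_i-x_{i-1}]}{s_i}\le\gamma T+\frac{\sqrt T}s .
\]
Moreover, $\E(\tilde x_i-1)_+/s_i\le\Pr[x_{i-1}>1/2]+o(1)$ as $i\to\infty$. By~\eqref{eq:thin} and $s_i\to0$, these terms sum to $o(T)$. Given $\tau_{i-1}$, the variable $\tilde x_i/s_i$ has a density bounded by $1/2$, which implies
$\Pr[\tilde x_i\le0\mid\tau_{i-1}]^2\le\E[(\tilde x_i)_-/s_i\mid\tau_{i-1}]$.
By Jensen's inequality, $\sum_{i\le T}\Pr[\tilde x_i\le0]\le(\sqrt\gamma+o(1))T$. Together with~\eqref{eq:thin}, this shows that
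\[
E_i=\min\bigl\{1,\ \theta x_{i-1}/s_i+\Pr[\tilde x_i\le0\mid\tau_{i-1}]\bigr\}
\]
satisfies $\sum_{i\le T}\E E_i\le(2\sqrt\gamma+o(1))T$. The schedule is independent of $(\tau_i)$. Hence, for each large $h_{\max}$, there is a node $u$ for which the sum of $E_t$ over its updates has mean at most $3\sqrt\gamma N$. Fix this $u$.

\emph{Step 3: the direction is informative.} Let $\mu_\pm$ be the law of the direction of a vector drawn from $\mathcal N(\pm a'e,I_{d-1})$. The $e$-component of this direction, multiplied by $\sqrt{d-1}$, converges weakly to $\mathcal N(\pm a',1)$ as $d\to\infty$. By data processing and lower semicontinuity, we can fix $d$ such that
\[
A_\lambda(\mu_+,\mu_-)\le\ee^{-2\lambda(1-\lambda)a'^2}+\gamma .
\]
Consider the $j$-th update of $u$, with counter $t$. If $\tilde x_t>0$, then $x_t>0$, and $z_t$ is the projection of $\tilde z_t$ onto the ball of radius $\theta x_t$. In that case $z_t$ and $\tilde z_t$ have the same direction. Given $\tau_{t-1}$, the law of $\tilde z_t/s_t$ is within total variation distance $\|z_{t-1}\|/s_t\le\theta x_{t-1}/s_t$ of $\mathcal N(\pm a'e,I_{d-1})$, and the law of $\tilde x_t$ is the same for both datasets.

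Let $\bar E_j$ be the conditional mean of $E_t$ given the schedule and $\tau_{t-w}$. Then the laws of the direction of $z_t$ under $P_j$ and $Q_j$ are within total variation distance $\bar E_j$ of $\mu_+$ and $\mu_-$, respectively, however the direction of $0$ is defined. By data processing, H\"older's inequality, and $|x^\lambda-y^\lambda|\le|x-y|^\lambda$,
\[
A_\lambda(P_j,Q_j)\le A_\lambda(\mu_+,\mu_-)+(2\bar E_j)^{1-\lambda}+(2\bar E_j)^\lambda\le\ee^{-2\lambda(1-\lambda)a'^2}+\gamma+4\bar E_j^\lambda .
\]
The exponential term is at least $1/2$, so
\[
-\log A_\lambda(P_j,Q_j)\ge2\lambda(1-\lambda)a'^2-2\gamma-8\bar E_j^\lambda .
\]
By Jensen's inequality, $\E\sum_{j\le U}\bar E_j^\lambda\le N(3\sqrt\gamma)^\lambda$. For large $h_{\max}$, with probability at least $3/4$, this sum is therefore at most $8N(3\sqrt\gamma)^\lambda$, and $(1-\gamma)N\le U\le2N$. The first part of Lemma~\ref{lem:test} yields, for $\delta\le1/4$,
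\[
\liminf_{h_{\max}\to\infty}\frac{\varepsilon^*(\delta)}N\ge2(1-\lambda)(1-\gamma)(1-\gamma^2)a^2-\frac{4\gamma+64(3\sqrt\gamma)^\lambda}\lambda .
\]
Choosing first $\lambda$ and then $\gamma$ small makes the right-hand side at least $2(1-\gamma_0)a^2$. None of $\lambda$, $\gamma$, $d$, and $\theta$ depends on $n$, $p$, or $h_{\max}$, which proves Theorem~\ref{thm:cone}.

\end{document}
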